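# Bilevel Meta Optimization without the Metric: Polynomially Many Digits Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Meta Optimization (BMO) minimizes a convex loss over the fixed points of a learned operator that is non-expansive in a metric $H$, and it multiplies every loss gradient by $H^{-1}$. We ask whether any algorithm can do the same job without knowing $H$. The answer depends on how precisely the operator is evaluated. With a known, well-conditioned $H$, accuracy $\varepsilon$ takes a dimension-free number of evaluations, each correct to $O(\log(1/\varepsilon))$ bits. With a hidden $H$, every randomized algorithm in dimension $n$ needs either $\Omega(\varepsilon^{-2})$ bits or $\exp(\Omega(n\varepsilon^2))$ evaluations. This holds even if $H$ is within $O(\varepsilon)$ of the identity and full Jacobians are supplied. Deterministic algorithms with polynomially many evaluations need $\Omega(n/\log n)$ bits already at constant accuracy. Conversely, we construct a randomized metric-free algorithm whose numbers of evaluations and bits are polynomial in $n$, $\log(1/\varepsilon)$ and the logarithm of the condition number of $H$. It needs no assumption on the shape or dimension of the fixed-point set.

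## 1. Introduction

Liu et al. (2022) model optimization-derived learning by an operator $D(\cdot,\omega)$ that is non-expansive in a norm $\|u\|_{H_\omega}=\langle u,H_\omega u\rangle^{1/2}$. Training selects the fixed point with the least loss $\ell$, and hyper-training adjusts $\omega$. With $T=(1-\alpha)I+\alpha D$, and leaving out a projection, the inner step of their BMO algorithm is

$$u^{k+1}=(1-\mu)\,T(u^k,\omega)+\mu\big(u^k-s_kH_\omega^{-1}\nabla_u\ell(u^k,\omega)\big). \tag{1}$$

Neither the fixed-point set nor the loss refers to $H_\omega$. The matrix only certifies that the operator is well behaved, yet (1) must know it. This matters in practice: the journal version (Liu et al., 2023) notes that the matrix may be hard to estimate, and offers a simplified scheme that drops the loss step.

One might hope to learn a usable metric from the operator, or to replace it by backpropagation. We therefore ask: **is it enough that the metric exists, or must the algorithm know it?**

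### 1.1 Related Works

Iteration (1) belongs to the family of hybrid steepest descent (Yamada, 2001), sequential averaging (Sabach and Shtern, 2017) and descent aggregation (Liu et al., 2020). These methods take the loss gradient in the inner product that makes the operator non-expansive. Halpern's iteration (Halpern, 1967) runs without $H$. However, it selects the $H$-nearest fixed point to its anchor, which need not minimize the given loss.

For finding *some* fixed point, ellipsoid methods give logarithmic dependence on the accuracy (Sikorski et al., 1993; Huang et al., 1999). Recent extensions cover the Minty condition (Anagnostides et al., 2025) and $\ell_p$-contractions for even $p$ (Daskalakis et al., 2026). These results do not concern selection among fixed points under a hidden metric.

A convex function can also be minimized over a convex set from membership queries alone (Grötschel et al., 1988; Lee et al., 2018). That requires a known interior ball and a test that is accurate in distance. A fixed-point set may have empty interior, and a small residual does not imply a small distance to it.

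The closest lower bounds concern convex optimization with erroneous function values (Singer and Vondrák, 2015; Risteski and Li, 2016). There an error of order $\varepsilon/n$ is tolerable (Belloni et al., 2015), so logarithmically many bits suffice. To our knowledge, neither a precision lower bound nor a polynomial-query algorithm was known for our question.

### 1.2 Our Contributions

- We prove that hiding the metric raises the required precision from logarithmically to polynomially many bits, unless superpolynomially many queries are made (Theorem 3.1). Access to Jacobians does not help.
- For deterministic algorithms with $N$ queries of $b$ bits, we prove $b\log N=\Omega(n)$ at constant accuracy (Theorem 3.2).
- We show that polynomially many queries and bits suffice without the metric (Theorem 3.3). Thus precision is the only obstruction to polynomial query complexity.

## 2. The Proposed Algorithmic Framework

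We first specify the oracle model and then describe the metric-free algorithm.

### 2.1 Fixed-Point Selection with a Hidden Metric

We fix $\omega$ and omit it. Let $|\cdot|$ denote the Euclidean norm, or the induced operator norm, and let $B$ be the closed unit ball of the ambient space.

**Assumption 2.1.** The map $D:\mathbb R^n\to B$ is non-expansive in $\|\cdot\|_H$ for some symmetric $H$ with $\kappa^{-1}I\preceq H\preceq I$. The loss $\ell:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

The bounded range plays the role of the compact constraint set in BMO. Since $H$ can be rescaled, only its condition number matters.

Put $G=I-D$. The set $\mathrm{Fix}(D)$ is nonempty and compact, so $\ell$ attains its minimum $\varphi$ over it at some point $u^*$. For $0<\varepsilon\le1$, an **$\varepsilon$-solution** is a point $u$ with

$$|G(u)|\le\varepsilon,\qquad \ell(u)\le\varphi+\varepsilon .$$

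A **$b$-bit oracle** answers a query $u$ with an arbitrary vector $\tilde D(u)$ within distance $2^{-b}$ of $D(u)$. A **metric-free algorithm** knows $n,\kappa,\varepsilon$ and $\ell$, but not $H$. Its own arithmetic is exact, and we count only oracle calls.

### 2.2 A Metric-Free Solution Strategy

Let $\Lambda=(2n\kappa/\varepsilon)^C$ for a large absolute constant $C$, and set

$$\sigma_d=\Lambda^{-5(d+1)},\qquad \eta=\sigma_n,\qquad \delta_j=\varepsilon(\eta^2/40)^j,\qquad \tau_j=5/\delta_j .$$

We work with the decreasing compact convex sets

$$K_j=\operatorname{conv}\{x:|G(x)|\le\delta_j\},\qquad \mathrm{Fix}(D)\subset K_j\subset 2B .$$

First, we call $u$ a *level-$j$ image* of $w\in3B$ if

$$|u+\tau_jG(u)-w|\le\eta^2/10. \tag{2}$$

Such a point, written $J_j(w)$, can be computed without $H$. It lies in $K_j$ and behaves like an $H$-projection with respect to $K_{j+1}$.

Second, these images give membership tests that are ambiguous between consecutive levels. A *tested chain* of length $L$ consists of compact convex sets $Q_0\supset\dots\supset Q_L$ and tests indexed by $i<L$. Test $i$ accepts every point of $Q_{i+1}$ and rejects every point outside $Q_i$. The chain is *$R$-round* if $R^{-1}B\subset Q_L$ and $Q_0\subset RB$. Averaging over the levels makes the ambiguities telescope, which lets us optimize over a long chain (Proposition A.1).

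Third, the sets $K_j$ may be very thin. We guess their effective dimension $d$ and use coordinates built from points already found. The first such points form a *balanced stencil* of size $t\le1$. This means points $u_1,\dots,u_{2n}$ with mean $\bar u$ such that $u_i$ is a level-$j$ image of $\bar u+\xi_i$, where $\xi_1,\dots,\xi_{2n}$ are the vectors $\pm te_1,\dots,\pm te_n$.

Let $\bar k=\lceil13n^2\ln\Lambda\rceil$ and $\bar p=2n+\bar k$. Let $L_1$ be a chain length sufficient for Proposition A.1 in dimension at most $\bar p$, with roundness $20\bar p$ and accuracy $\varepsilon/4$. Put $L=1+\bar k(L_1+1)$.

**Algorithm 1: Metric-free selection**

1. For each $d=1,\dots,n$, set $r=\Lambda^4\sigma_d$ and $j=(n-d+1)L-1$. Let $X$ be a level-$j$ balanced stencil of size $2\sqrt n\,r$. Perform steps 2–5 a total of $\bar k$ times.
2. Write $X=(x_1,\dots,x_p)$, with mean $\bar x$. Set $Z=[x_1-\bar x,\dots,x_p-\bar x]$, $\Sigma=ZZ^\top+r^2I$ and $A(y)=\bar x+Zy$.
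3. For $i<L_1$, let test $i$ accept $y\in\mathbb R^p$ when $\hat y=(1+\Lambda^{-2})^{i+1}y$ satisfies
$$|\hat y|\le20\sqrt n,\qquad |A(\hat y)|\le3,\qquad |A(\hat y)-J_{j-L_1+i}(A(\hat y))|\le\Lambda\sigma_d. \tag{3}$$
4. With these tests, apply Proposition A.1 to $f=\ell\circ A$ and to the $2n$ functions $f(y)=\pm\langle e_k,\Sigma^{-1/2}Zy\rangle$. From each result $y_f$, compute $x_f=J_{j-L_1-1}(A(y_f))$.
5. Append to $X$ the point $x_f$ that maximizes $\|x_f-\bar x\|_{\Sigma^{-1}}$. Decrease $j$ by $L_1+1$.
6. Return the point of least loss among $J_{nL}(0)$ and all the $x_f$.

A guess $d$ is abandoned if a subroutine exceeds its budget or some $A(y_f)$ lies outside $3B$.

## 3. Joint Analysis of Queries and Precision

Assumption 2.1 is in force throughout, and all proofs are in Appendix A. As a baseline, we record what the standard analysis gives when the metric is known.

**Proposition 3.1.** Given $H$, iteration (1) with a constant step finds an $\varepsilon$-solution using $O(\kappa\varepsilon^{-3})$ queries to an $O(\log(2\kappa/\varepsilon))$-bit oracle.

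For $\ell=0$ the iteration does not involve $H$. Finding some approximate fixed point is therefore easy without the metric, and the difficulty below comes from selection.

### 3.1 Necessary Precision

**Theorem 3.1.** Let $n\ge2$, $\varepsilon\le1/64$, $\kappa\ge1+20\varepsilon$ and $m=(32\varepsilon)^{-2}$. Let $0<\vartheta\le1/2$ satisfy $3\vartheta^{m-1}\le2^{-b}$. For every randomized metric-free algorithm making at most $N$ queries, there are an instance and a $b$-bit oracle on which it returns an $\varepsilon$-solution with probability at most

$$(N+1)\exp\big(-(n-1)\vartheta^2\varepsilon^2/72\big).$$

The loss is the Euclidean distance to a known point. The bound also holds if every answer includes a matrix within $2^{-b}$ of the Clarke Jacobian of $D$ at the query.

For algorithms that succeed with probability at least $1/2$, this has three consequences.

- Taking $\vartheta=1/2$, either $b>(32\varepsilon)^{-2}-3$ or $N+1\ge\frac12e^{(n-1)\varepsilon^2/288}$.
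- Taking $\vartheta=n^{-1/4}$, for every fixed $q$ there is a constant accuracy at which oracle error $n^{-q}$ forces $e^{\Omega(\sqrt n)}$ queries.
- An algorithm with $\mathrm{poly}(n,1/\varepsilon)$ queries needs $\Omega(n/\log n)$ bits when $\varepsilon$ is a large constant times $\sqrt{\log n/n}$.

In the hard instance, the visible part of the operator is non-expansive in every metric near the identity, so it reveals nothing about the true one. The best fixed points lie in a narrow cone. The only other evidence of that cone is smaller than the oracle error.

For deterministic algorithms, nearly linear precision is needed even at constant accuracy.

**Theorem 3.2.** Let $n\ge2$, $\varepsilon=1/16$ and $\kappa=3$. If a deterministic metric-free algorithm always finds an $\varepsilon$-solution with $N$ queries to a $b$-bit oracle, then

$$192\max\{b,128\}\,\ln(N+2)>n-1 .$$

### 3.2 Sufficient Precision

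**Theorem 3.3.** There is a polynomial $P$ with the following property. Given an oracle with $P(n,\log(2\kappa/\varepsilon))$ bits, Algorithm 1 makes at most $P(n,\log(2\kappa/\varepsilon))$ queries and returns an $\varepsilon$-solution with probability at least $0.99$.

No interior point, error bound or smoothness is assumed. Together with Theorem 3.1, this shows that the precision needed for polynomial-query metric-free selection, over all inverse-polynomial accuracies and at bounded $\kappa>1$, is $n^{\Theta(1)}$ bits. With the metric it is $O(\log n)$ bits.

## 4. Applications for Hyper-training

The obstruction also affects the choice of $\omega$, even when there are only two candidates.

**Corollary 4.1.** Under the hypotheses of Theorem 3.1, there is a family of problems with $\omega\in\{1,2\}$, a common metric $H_1=H_2$, and $|\varphi(1)-\varphi(2)|\ge3\varepsilon$, for which the following hold.

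1. Given the metric, BMO identifies the better $\omega$ with $O(\varepsilon^{-3})$ queries of $O(\log(1/\varepsilon))$ bits.
2. Every metric-free algorithm with $N$ queries of $b$ bits identifies it, on some member of the family, with probability at most $\frac12+N\exp(-(n-1)\vartheta^2\varepsilon^2/72)$.

## 5. Conclusions

The correction matrix in BMO carries information that polynomially many evaluations of the operator and its Jacobian cannot replace at logarithmic precision. At polynomial precision it can be dispensed with.

Our bounds match only up to a polynomial, and Algorithm 1 is not meant to be practical. They concern worst-case errors and black-box access. We do not know whether Theorem 3.3 can be derandomized, or whether randomized algorithms with polynomially many queries can manage with $O_\varepsilon(\log n)$ bits at each fixed accuracy.

# Appendices

## A. Detailed Proofs

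We use four classical facts. For (F2) and (F3) see Ball (1997), and for (F4) see Grötschel et al. (1988).

- **(F1) Kirszbraun's theorem.** A non-expansive map from a subset of a Hilbert space into that space extends non-expansively to the whole space. Composing with a projection keeps the values in any closed convex set containing the original ones.
- **(F2) John's theorem.** A compact convex set in $\mathbb R^n$ contains a possibly degenerate ellipsoid whose $n$-fold dilation about its center contains the set.
- **(F3) Spherical caps.** If $a$ is uniform on the unit sphere of a hyperplane through the origin in $\mathbb R^n$, then $\Pr(\langle a,w\rangle\ge t|w|)\le e^{-(n-1)t^2/2}$ for $w\ne0$ and $t>0$.
- **(F4) The ellipsoid method.** Started from a ball of radius $R$ in dimension $q$, it makes $O(q^2\log(2R/\rho))$ central cuts if every cut retains a fixed ball of radius $\rho$.

### A.1 The Known-Metric Baseline

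**Proof of Proposition 3.1.** Let $s=\varepsilon^2/(256\kappa)$, and let the oracle error be $\nu\le s\varepsilon/8$. Starting from $u^0=0$, iterate

$$u^{k+1}=\tfrac12\big(u^k+\tilde D(u^k)\big)-sH^{-1}g^k,\qquad g^k\in\partial\ell(u^k).$$

By induction $|u^k|\le2$. Put $r^k=G(u^k)/2$. Since $(I+D)/2$ is firmly non-expansive,

$$\|u^k-r^k-u^*\|_H^2\le\|u^k-u^*\|_H^2-\|r^k\|_H^2 .$$

Expand $\|u^{k+1}-u^*\|_H^2$, and use convexity of $\ell$ together with $2s\langle g^k,r^k\rangle\le\frac12\|r^k\|_H^2+2\kappa s^2$. This gives

$$\tfrac12\|r^k\|_H^2+2s(\ell(u^k)-\varphi)\le\|u^k-u^*\|_H^2-\|u^{k+1}-u^*\|_H^2+4\kappa s^2+4\nu .$$

Here $4\kappa s^2+4\nu\le s\varepsilon$. Summing shows that the left side is at most $2s\varepsilon$ for some $k<\lceil1/(s\varepsilon)\rceil$.

For this $k$ we have $\ell(u^k)\le\varphi+\varepsilon$. Since $\ell(u^k)\ge\varphi-3$, we also have $|G(u^k)|\le8\sqrt{\kappa s}=\varepsilon/2$. Return the iterate of least loss among those with measured residual at most $3\varepsilon/4$. ∎

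### A.2 Necessary Precision

Hiding a direction nearly orthogonal to all queries is a classical technique (Nemirovski and Yudin, 1983). Here we hide it in the metric.

Let $\varepsilon\le1/16$, $\beta=8\varepsilon$, $e=e_1$ and $\ell(u)=|u-e/\varepsilon|$. For a unit vector $a\perp e$, define

$$H=I-\beta(ae^\top+ea^\top),\qquad z=\tfrac12(a+\beta e),\qquad\text{so that}\quad Hz=\tfrac12(1-\beta^2)a .$$

The eigenvalues of $H$ lie in $[1-\beta,1+\beta]\subset[\frac12,\frac32]$. We leave $H$ unnormalized in this subsection.

For $m\ge2$, let

$$g(\rho)=\begin{cases}\frac\varepsilon m(\rho/\varepsilon)^m,&\rho\le\varepsilon,\\ \rho-\varepsilon+\frac\varepsilon m,&\rho\ge\varepsilon.\end{cases}$$

Put $\phi_0(u)=g(|u|)/|u|\in[0,1]$, with $\phi_0(0)=0$. Define $G_0(u)=\phi_0(u)u$ and $D_0=I-G_0$. The map $D_0$ is $C^1$, takes values in $\varepsilon B$, and does not depend on $a$.

**Lemma A.1.**

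1. Let $v=u-u'$ and $\Delta=G_0(u)-G_0(u')$. If $|\langle\Delta,(H-I)v\rangle|\le|\Delta||v|/(4\sqrt m)$, then $\|D_0(u)-D_0(u')\|_H\le\|v\|_H$.
2. If $0\le\phi\le1$ and $\langle a,u\rangle\le\|u\|_H^2$, then $\|(1-\phi)u-z\|_H\le\|u-z\|_H$.
3. If $D(z)=z$, then every $\varepsilon$-solution $u$ for $D$ satisfies $|u|\ge2\varepsilon$ and $D(u)\ne D_0(u)$.

*Proof.* (1) The Jacobian $S$ of $G_0$ is symmetric. Its eigenvalues are $g'(\rho)$ and $g(\rho)/\rho$, and

$$g(\rho)/\rho\le g'(\rho)\le\min\{1,\ m\,g(\rho)/\rho\}.$$

The inequalities $\lambda_{\max}\langle Sv,v\rangle\ge|Sv|^2$ and $\langle Sv,v\rangle\ge\lambda_{\min}|v|^2$ show that $\langle Sv,v\rangle$ dominates both $|Sv|^2$ and $|Sv||v|/\sqrt m$. Integrating along the segment from $u'$ to $u$ yields

$$\langle\Delta,v\rangle\ge\max\{|\Delta|^2,\ |\Delta||v|/\sqrt m\}.$$

The second bound is the angle condition studied by Kovalev (2007). By the hypothesis,

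$$2\langle\Delta,v\rangle_H\ge\tfrac32\langle\Delta,v\rangle\ge\tfrac32|\Delta|^2\ge\|\Delta\|_H^2,$$

which is the claim.

(2) The difference of the squared norms is $\phi\big((2-\phi)\|u\|_H^2-(1-\beta^2)\langle a,u\rangle\big)\ge0$.

(3) We have $\ell(z)^2=\varepsilon^{-2}-8+|z|^2\le\varepsilon^{-2}-7$, so $\varphi\le\varepsilon^{-1}-3.5\varepsilon$. Since $\ell(u)\ge\varepsilon^{-1}-|u|$, an $\varepsilon$-solution has $|u|\ge2\varepsilon$. At such a point $|G_0(u)|>\varepsilon$, so $D(u)\ne D_0(u)$. ∎

**Proof of Theorem 3.1.** Here $\beta=1/(4\sqrt m)$, so Lemma A.1(1) shows that $D_0$ is non-expansive in $\|\cdot\|_H$ for every $a$. The condition number of $H$ is $(1+\beta)/(1-\beta)\le1+20\varepsilon$.

*Step 1: modification near the origin.* Put $\theta=\vartheta\varepsilon/3$ and $\lambda=\vartheta^{m-1}$. On $3\theta B$, the map $G_0$ is $\lambda$-Lipschitz and $\phi_0\le\lambda/2$.

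Let $\phi_1(u)=\lambda(1-\theta/\|u\|_H)_+$. The map $u\mapsto\phi_1(u)u$ equals $\lambda(I-\mathrm{Proj})$, where $\mathrm{Proj}$ is the $H$-projection onto $\{\|u\|_H\le\theta\}$. It is therefore $2\lambda$-Lipschitz in the Euclidean norm, and $u\mapsto(1-\phi_1(u))u$ is $H$-non-expansive.

On the sphere $|u|=3\theta$ we have $\|u\|_H\ge2\theta$, so $\phi_1\ge\lambda/2\ge\phi_0$ there. Hence

$$G_1(u)=\begin{cases}\min\{\phi_0(u),\phi_1(u)\}\,u,&|u|\le3\theta,\\G_0(u),&|u|\ge3\theta\end{cases}$$

is continuous.

A continuous map on a convex set that agrees at each point with one of two $c$-Lipschitz maps is $c$-Lipschitz. Indeed, a segment whose endpoints use different maps contains a point where it agrees with both. It follows that $I-G_1$ is $H$-non-expansive. Likewise $G_1-G_0$ is $3\lambda$-Lipschitz on $3\theta B$, and hence everywhere, since it vanishes for $|u|\ge3\theta$. It is also bounded by $\lambda$.

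*Step 2: planting a fixed point.* Consider the open set

$$W_a=\{u:\langle a,u\rangle<\theta|u|/2\}\cup\{u:\|u\|_H<\theta\}.$$

Set $D_a=I-G_1$ on $W_a$ and $D_a(z)=z$, noting that $z\notin W_a$.

If $u\in W_a$ and $G_1(u)\ne0$, then $\|u\|_H>\theta$, and so $\langle a,u\rangle<\theta|u|/2\le\|u\|_H^2$. Lemma A.1(2) then gives $\|D_a(u)-z\|_H\le\|u-z\|_H$. This inequality is trivial when $G_1(u)=0$. By (F1), $D_a$ extends to an $H$-non-expansive map $\mathbb R^n\to B$.

*Step 3: the oracle.* On $W_a$, answer with the value and Jacobian of $D_0$. Elsewhere, answer exactly. By Step 1, both errors are at most $3\lambda\le2^{-b}$.

Fix the random seed and run the algorithm against $D_0$. Its queries and output form at most $N+1$ points that do not depend on $a$. For uniformly random $a$, (F3) shows that each lies outside $W_a$ with probability at most $e^{-(n-1)\theta^2/8}$.

If all of them lie in $W_a$, the run against $D_a$ is identical. Its output $u$ then has $|u|\le3\theta<2\varepsilon$ or $D_a(u)=D_0(u)$, so it fails by Lemma A.1(3). Averaging over the seed and then fixing a suitable $a$ proves the bound. ∎

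**Proof of Theorem 3.2.** Take $m=\max\{2b,256\}$, $\theta=1/32$ and $\gamma=1/(4\sqrt m)\le\theta/2$. Suppose, contrary to the claim, that $n-1\ge96m\ln(N+2)$.

Answer every query with $D_0$. Let $Y$ consist of $0$ and the points $\max\{1,\theta/|u|\}\,u$, where $u$ ranges over the nonzero queries and output. The symmetric set

$$(Y-Y)\cup(G_0(Y)-G_0(Y))$$

has fewer than $2(N+2)^2$ nonzero elements. By (F3) and a union bound, some $a$ satisfies $|\langle a,w\rangle|\le\gamma|w|$ for all $w$ in this set.

Since $2\beta=1$, Lemma A.1(1) applies to every pair in $Y$. For $y\in Y\setminus\{0\}$ we have $\langle a,y\rangle\le\theta|y|/2\le\|y\|_H^2$, so Lemma A.1(2) applies as well. By (F1), there is an $H$-non-expansive map $D:\mathbb R^n\to B$ with $D=D_0$ on $Y$ and $D(z)=z$.

It remains to validate the answers at queries $u=ty$, where $y\in Y$, $|y|=\theta$ and $0<t<1$. Put $\phi=\phi_0(y)\le2^{-m}$. Non-expansiveness gives $\|D(u)\|_H\le t\|y\|_H$ and $\|D(u)-y\|_H\le(1-t+\phi)\|y\|_H$. Therefore

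$$\begin{aligned}\|D(u)-u\|_H^2&=(1-t)\|D(u)\|_H^2+t\|D(u)-y\|_H^2-t(1-t)\|y\|_H^2\\&\le\big(2t(1-t)\phi+t\phi^2\big)\|y\|_H^2\le\phi\|y\|_H^2 .\end{aligned}$$

Thus $|D(u)-D_0(u)|\le\theta(\sqrt{3\phi}+\phi)\le2^{-m/2}\le2^{-b}$, and all answers are legal for $D$. The output either has norm less than $\theta$ or belongs to $Y$. It fails by Lemma A.1(3), a contradiction. ∎

**Proof of Corollary 4.1.** Assign $D_0$ and $D_a$ to the two values of $\omega$ in either order. Both are $H$-non-expansive. Their optimal values are $\varepsilon^{-1}$ and at most $\varepsilon^{-1}-3.5\varepsilon$.

Every point with $|G_0(u)|\le\varepsilon$ has loss greater than $\varepsilon^{-1}-2\varepsilon$. Running Proposition 3.1 on both operators and comparing the losses therefore identifies $D_a$.

For a metric-free algorithm, choose $a$ and the order at random. When both operators are answered by $D_0$, its guess is right with probability $1/2$. As in Step 3 above, the true run differs from this one with probability at most $Ne^{-(n-1)\theta^2/8}$. ∎

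### A.3 Sufficient Precision

The numbers $\bar k,\bar p,L_1,L$ are polynomial in $n$ and $\log\Lambda$. We choose $C$ so large that $\Lambda$ exceeds each of the finitely many fixed polynomials in $n,\kappa,1/\varepsilon,\log\Lambda$ that occur below.

We begin with an auxiliary routine for computing one fixed point. Its change of variables is familiar from linear matrix inequalities (Boyd et al., 1994). Anagnostides et al. (2025) use a related reweighting for harmonic games.

**Lemma A.2.** Let $F:\mathbb R^q\to\mathbb R^q$ be non-expansive in an unknown $H$ with $\kappa^{-1}I\preceq H\preceq I$, and let it have a fixed point $x^*\in RB$. For $0<\delta\le R$, a point with $|x-F(x)|\le\delta$ can be found using $O(q^4\log(2q\kappa R/\delta))$ evaluations of error at most $\delta^2/(320\kappa^2R)$.

*Proof.* Rescale so that $R=1$. Run the ellipsoid method on pairs $(S,h)$, with $S$ symmetric, using the Frobenius norm. Whenever the center lies outside

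$$\{(S,h):(2\kappa)^{-1}I\preceq S\preceq2I,\ |h|\le2\},$$

cut with a separating hyperplane.

At any other center $(\hat S,\hat h)$, query $x=\hat S^{-1}\hat h$, which has $|x|\le4\kappa$. Let $g=x-\tilde F(x)$, and stop if $|g|\le\delta/2$. Otherwise, keep the halfspace on which $\psi(S,h)=\langle g,Sx-h\rangle$ is nonnegative.

This linear function vanishes at the center. Non-expansiveness and $|x-F(x)|\ge\delta/4$ give

$$\psi(H,Hx^*)=\langle g,x-x^*\rangle_H\ge\tfrac12\|x-F(x)\|_H^2-\frac{5\kappa\delta^2}{320\kappa^2}\ge\frac{\delta^2}{64\kappa}.$$

The gradient of $\psi$ has norm at most $|g|(|x|+1)\le55\kappa^{5/2}$. Every cut thus retains the ball of radius $\delta^2/(4000\kappa^4)$ about $(H,Hx^*)$, and (F4) applies. ∎

**Lemma A.3.** For $j\le nL$, level-$j$ images and balanced stencils can be computed with $\mathrm{poly}(n,\log\Lambda)$ queries and bits. Every level-$j$ image $u$ of $w\in3B$ satisfies $|G(u)|\le\delta_j$. For all $x\in K_{j+1}$, it also satisfies

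$$\langle w-u,x-u\rangle_H\le\eta^2,\qquad |w-u|\le\sqrt\kappa\,(|w-x|+\eta). \tag{4}$$

*Proof.* For an image, apply Lemma A.2 with tolerance $\eta^2/(10(1+\tau_j))$ to the map $u\mapsto(w+\tau_jD(u))/(1+\tau_j)$. For a stencil, apply it with the same tolerance to

$$(u_i)_i\mapsto\Big(\frac{\bar u+\xi_i+\tau_jD(u_i)}{1+\tau_j}\Big)_i ,$$

which is non-expansive in the product metric. These maps preserve $3B$ and $(2B)^{2n}$, respectively, so they have fixed points there.

For the stencil, averaging (2) over $i$ shows $|\bar u|\le2$. Hence $\bar u+\xi_i\in3B$, as required. The cost bound follows from $\log\tau_j=O(n^2L\log\Lambda)$.

By (2), $(1+\tau_j)|G(u)|\le|w-D(u)|+1\le5$, so $|G(u)|\le\delta_j$. If $|G(x)|\le\delta_{j+1}$, the $H$-monotonicity of $G$ gives

$$\langle G(u),x-u\rangle_H\le\langle G(x),x-u\rangle_H\le4\delta_{j+1}.$$

The left side is affine in $x$, so the bound $4\delta_{j+1}$ extends to $K_{j+1}$. Using (2) again,

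$$\langle w-u,x-u\rangle_H\le4\tau_j\delta_{j+1}+0.4\eta^2\le\eta^2 .$$

This implies $\|w-u\|_H^2\le\|w-u\|_H|w-x|+\eta^2$, which yields the second inequality in (4). ∎

The next lemma finds a range of levels on which the sets have a definite dimension. For an affine subspace $V$, let $\Pi$ be the Euclidean projection onto $V$, and let $\Pi_0$ be the projection onto its direction space $V_0$.

**Lemma A.4.** There are $d\in\{0,\dots,n\}$ and a $d$-dimensional affine subspace $V$ with $K_{(n-d)L}\subset V+\sigma_dB$ and with the following property. If $d\ge1$, the initial stencil $X$ for this $d$ is such that $\Pi(\operatorname{conv}X)$ contains a ball of $V$ of radius $r=\Lambda^4\sigma_d$.

*Proof.* Take the least $d$ for which the inclusion holds for some $V$. The value $d=n$ always qualifies. Suppose $d\ge1$, and write $\sigma=\sigma_d$ and $K=K_{(n-d+1)L}$.

By minimality, $K$ is not within $\Lambda^5\sigma$ of any affine subspace of dimension $d-1$. By (F2), it contains a $d$-dimensional ball of radius $\Lambda^5\sigma/n$. This ball lies within $\sigma$ of $V$, so $\Pi_0$ shrinks its directions by a factor of at most two. Hence $\Pi K$ contains a ball of $V$ of radius $\Lambda^5\sigma/(2n)$, with some center $x^\circ$.

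Let $P$ be the $H$-orthogonal projection onto $V_0$, and let $t=2\sqrt n\,r$. For the stencil points $u_i$, put

$$p_i=\bar u+\xi_i-u_i,\qquad q_i=\bar u+P\xi_i-u_i .$$

Since $|P\xi_i|\le\sqrt\kappa\,t\le\Lambda^5\sigma/(2n)$, the point $x^\circ+P\xi_i$ is within $\sigma$ of $K$. By (4),

$$\langle p_i,x^\circ+P\xi_i-u_i\rangle_H\le\eta^2+\sigma\|p_i\|_H .$$

Sum over $i$. Because $\sum_ip_i=0$, we may replace $x^\circ$ by $\bar u$, which gives

$$\sum_i\langle p_i,q_i\rangle_H\le\sum_i\big(\eta^2+\sigma\|p_i\|_H\big).$$

Now $p_i=q_i+(I-P)\xi_i$, and $q_i$ is within $2\sigma$ of $V_0$. Therefore

$$\langle p_i,q_i\rangle_H\ge\|q_i\|_H^2-2\sigma t,\qquad\|p_i\|_H\le\|q_i\|_H+t .$$

Using $\sigma\|q_i\|_H\le\frac12\sigma^2+\frac12\|q_i\|_H^2$ and $\eta\le\sigma\le t$, we obtain $\sum_i\|q_i\|_H^2\le18n\sigma t$. By the choice of $\Lambda$, this gives $|q_i|\le r$.

Finally, every unit vector $v\in V_0$ satisfies

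$$\max_i\langle v,P\xi_i\rangle\ge\frac t{\sqrt n}|P^\top v|\ge\frac t{\sqrt n}\langle v,Pv\rangle=2r .$$

Hence $\max_i\langle v,u_i-\bar u\rangle\ge r$ for all such $v$, which is the claim. ∎

We now turn to tested chains. The gradient estimator below is the two-point form of that of Flaxman et al. (2005).

**Lemma A.5.** Consider an $R$-round tested chain in $\mathbb R^p$ of length $L_0=\lceil5400pR^6\rceil$, where $R\ge1$, and a unit vector $c$. Using $\mathrm{poly}(p,R)\log(2/\rho)$ tests, one can return a point $y\in Q_0$ that, with probability at least $1-\rho$, satisfies

$$\langle c,y\rangle\ge\max_{Q_{L_0}}\langle c,\cdot\rangle-1 .$$

*Proof.* Let $\gamma_i(y)=\inf\{g>0:y/g\in Q_i\}$ be the gauge of $Q_i$. These functions are convex, $R$-Lipschitz and nondecreasing in $i$.

For $y\in2RB$, bisect on $g\in[0,2R^2]$, applying test $i$ to $y/g$. Stop with an accepted value that is within $1/L_0$ of a rejected value or of zero. This value lies in $[\gamma_i(y),\gamma_{i+1}(y)+1/L_0]$.

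Let $\tilde\gamma(y)$ be the mean of these values over $i<L_0$, and let $\bar\gamma=L_0^{-1}\sum_{i<L_0}\gamma_i$. The errors telescope, so

$$\bar\gamma\le\tilde\gamma\le\bar\gamma+3R^2/L_0\qquad\text{on }2RB .$$

The function

$$F(y)=-\langle c,y\rangle+R(\bar\gamma(y)-1)_+$$

is convex and $2R^2$-Lipschitz. Substituting $\tilde\gamma$ for $\bar\gamma$ gives a computable $\tilde F$ with $F\le\tilde F\le F+\Delta$, where $\Delta=3R^3/L_0$.

Put $s=1/(60R^2)$. Let $F_s(y)$ be the mean of $F$ over $y+sB$, so that $F\le F_s\le F+1/30$. For $\xi$ uniform on the unit sphere, the vector

$$\frac p{2s}\big(F(y+s\xi)-F(y-s\xi)\big)\xi$$

has mean $\nabla F_s(y)$ and norm at most $2pR^2$. Using $\tilde F$ instead changes it by at most $p\Delta/(2s)$, however the tests behave.

Run $T$ steps of projected stochastic gradient descent on $RB$ with this perturbed estimator. The standard bound for the averaged iterate $\bar y$ gives

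$$\mathbb E\,F(\bar y)-\min_{RB}F\le\frac1{30}+\frac{Rp\Delta}s+O\Big(\frac{pR^3}{\sqrt T}\Big)\le\frac1{10}$$

for a suitable $T=O(p^2R^6)$. With probability at least $4/5$, the gap is at most $1/2$.

The point $y=\bar y/\max\{1,\tilde\gamma(\bar y)\}$ always lies in $Q_0$. Since $|y-\bar y|\le R(\tilde\gamma(\bar y)-1)_+$, it satisfies $-\langle c,y\rangle\le\tilde F(\bar y)$. Also $F=-\langle c,\cdot\rangle$ on $Q_{L_0}$. The desired inequality thus holds with probability at least $4/5$. Repeat $O(\log(2/\rho))$ times and keep the best point. ∎

To obtain logarithmic dependence on the accuracy, we combine volume growth in the manner of Lenstra (1983) with the classical method of centers.

**Proposition A.1.** Let $R\ge2$, $0<\varepsilon\le1$, and let $f$ be a known convex $R$-Lipschitz function on $\mathbb R^p$. Consider an $R$-round tested chain whose length $L'$ exceeds a suitable polynomial in $p$ and $\log(R/\varepsilon)$. Using $\mathrm{poly}(p,\log(R/(\varepsilon\rho)))$ tests, one can return $y\in Q_0$ such that $f(y)\le\min_{Q_{L'}}f+\varepsilon$ with probability at least $1-\rho$.

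*Proof.* Let $y^*$ minimize $f$ on $Q_{L'}$, put $f^*=f(y^*)$, and let $B_1$ be the unit $\ell_1$-ball. We maintain a level $i$, a threshold $t$, a center $y$ and an invertible matrix $M$ with

$$y+MB_1\subset Q_i\cap\{f\le t\}. \tag{5}$$

Initially $i=L'$, $y=0$, $M=I/R$ and $t=f(0)+1$.

At each step, apply Lemma A.5 with roundness $R_0=10p^{3/2}$ to the objectives $\pm z_k$ on the chain

$$\{z\in R_0B:\ y+Mz\in Q_{i'},\ f(y+Mz)\le t\},\qquad i-L_0\le i'\le i .$$

Then decrease $i$ by $L_0$ and make one of two updates.

*Growth.* Suppose a returned point $z$ has $|z_k|\ge8p$ for some $k$. The set $\operatorname{conv}(B_1\cup\{z\})$ contains the cross-polytope with center $z/(2p)$ and semi-axes $z/(2p)$ and $(1-\frac1{2p})e_l$ for $l\ne k$. Use it as the new cross-polytope. This preserves (5) and multiplies $|\det M|$ by

$$\Big(1-\frac1{2p}\Big)^{p-1}\frac{|z_k|}{2p}\ge2 .$$

*Shrinking.* Otherwise, replace $M$ by $M/2$ and $t$ by $(t+f(y))/2$. Convexity of $f$ preserves (5).

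Assume all calls succeed, and consider the steps made while $f(y)>f^*+\varepsilon$. At a shrinking step, every point of the smallest set in the local chain has all coordinates at most $9p$ in absolute value. That set does not reach the sphere of radius $R_0$, so by convexity it contains $z^*=M^{-1}(y^*-y)$.

It follows that $-z^*/(9p^2)\in B_1$. By (5) and convexity,

$$f(y)\le\frac{f^*+9p^2t}{1+9p^2}.$$

So a shrinking step multiplies $t-f^*$ by at most $1-1/(20p^2)$. This gap starts at no more than $R^2+1$ and stays above $\varepsilon$. There are therefore at most $S=O(p^2\log(R/\varepsilon))$ shrinking steps.

By (5), $|\det M|\le R^p$, so there are at most $pS+2p\log_2R$ growth steps. Run for more steps than the sum of these two bounds, and return the center of least value. A union bound controls the failure probability. ∎

**Proof of Theorem 3.3.** Every candidate in step 6 has residual at most $\delta_0=\varepsilon$. Lemma A.3 and Proposition A.1 bound the queries and bits. They also let us assume that all calls for the value $d$ of Lemma A.4 succeed, with probability at least $0.99$. It remains to find a candidate with loss at most $\varphi+\varepsilon$.

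Take $d$ and $V$ from Lemma A.4, and write $\sigma=\sigma_d$. If $d=0$, both $J_{nL}(0)$ and $u^*$ lie in $K_{nL}$. They are within $2\sigma\le\varepsilon$ of each other, and we are done.

Let $d\ge1$. All levels used for this $d$ are at least $(n-d)L$, so the corresponding sets lie within $\sigma$ of $V$. In every round $X\subset K_j$, and $X$ contains the initial stencil.

Put $Z_0=\Pi_0Z$. Every difference of two points of $\operatorname{conv}X$ belongs to $Z(\sqrt2B)$. By Lemma A.4, $Z_0$ therefore maps onto $V_0$, with all nonzero singular values at least $r$. Moreover, $|Z-Z_0|\le2\sigma\sqrt p\le r/4$.

*Step 1: the tests form a chain.* Put $R=20\sqrt n$, $\zeta=\Lambda^{-2}$ and $j'=j-L_1$, and define

$$C_i=\{y\in RB:\ \Pi A(y)\in\Pi K_{j'+i}\},\qquad0\le i\le L_1 .$$

If $|y|\le1/(2p)$, then $A(y)$ is a convex combination of $X$, with weights $y_l+(1-\sum_ky_k)/p$. Hence $C_{L_1}\supset(2p)^{-1}B$.

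If $y\in C_i$, then $A(y)$ is within $2\sigma(1+\sqrt p\,R)$ of $K_{j'+i}$. Consequently $|A(y)|\le3$, and (4) gives

$$|A(y)-J_{j'+i-1}(A(y))|\le\Lambda\sigma . \tag{6}$$

In particular, every $\hat y\in C_{i+1}$ satisfies (3).

Conversely, let $\hat y$ satisfy (3). The bound on the singular values gives a point $y'$ with $\Pi A(y')\in\Pi K_{j'+i}$ and

$$|\hat y-y'|\le\Lambda\sigma/r\le\zeta/(2p).$$

The point $\hat y/(1+\zeta)$ lies in $RB$ and is a convex combination of $y'$ and $(\hat y-y')/\zeta$. It therefore lies in $C_i$.

Thus the tests of step 3 make $Q_i=(1+\zeta)^{-i}C_i$ a tested chain. Since $(1+\zeta)^{-L_1}\ge1-1/\Lambda$, this chain is $20\bar p$-round. All objectives in step 4 are $4\sqrt p$-Lipschitz, so Proposition A.1 returns $y_f\in C_0$ with

$$f(y_f)\le\min_{C_{L_1}}f+\frac\varepsilon4+\frac{4\sqrt p\,R}\Lambda\le\min_{C_{L_1}}f+\frac\varepsilon2 . \tag{7}$$

By (6), $|x_f-A(y_f)|\le\Lambda\sigma$.

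*Step 2: each round succeeds or increases the determinant.* Let $y^*$ be the minimum-norm solution of $\Pi A(y)=\Pi u^*$.

Suppose first that $|y^*|\le R$. Then $y^*\in C_{L_1}$ and $|A(y^*)-u^*|\le\Lambda\sigma$. For $f=\ell\circ A$, inequality (7) gives

$$\ell(x_f)\le\varphi+\varepsilon/2+2\Lambda\sigma\le\varphi+\varepsilon ,$$

and the round succeeds.

Suppose instead that $|y^*|>R$. By convexity, $y=Ry^*/|y^*|$ lies in $C_{L_1}$. It also lies in the row space of $Z_0$. From

$$r^2I\preceq\Sigma\preceq2(Z_0Z_0^\top+r^2I)$$

we obtain $\|Z_0y\|_{\Sigma^{-1}}\ge R/2$ and $\|(Z-Z_0)y\|_{\Sigma^{-1}}\le R/4$. Hence some coordinate of $\Sigma^{-1/2}Zy$ has absolute value at least $5$.

By (7) and (6), the point $x$ appended in step 5 satisfies $\|x-\bar x\|_{\Sigma^{-1}}\ge3$. Appending it adds $\frac p{p+1}(x-\bar x)(x-\bar x)^\top$ to $\Sigma$, which at least triples $\det\Sigma$.

*Step 3: counting rounds.* Initially $\det\Sigma\ge r^{2n}\ge\Lambda^{-12n^2}$. Since $X\subset2B$, we always have $\det\Sigma\le(16\bar p+1)^n\le\Lambda^n$. As $3^{\bar k}>\Lambda^{13n^2}$, the determinant cannot triple in all $\bar k$ rounds. Some round therefore succeeds, and Algorithm 1 returns an $\varepsilon$-solution. ∎
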